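# A SHORT PROOF OF THE SHARP BOUNDS ON THE EMPIRICAL MINIMUM OVER A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabbene, Shcherbakov, and Polyak obtained sharp upper and lower bounds on the expected minimum of a linear function over $N$ independent uniform points in an $n$-dimensional convex body. This is the main theorem behind their randomized cutting plane method. We prove it in a few lines, with the same constants and for all $n,N\ge1$. The only geometric fact needed is that a convex body contains its contractions toward any of its points, a classical device that we apply at a minimizer and at a maximizer. No symmetrization, Brunn–Minkowski inequality, comparison cone, or external estimate of the Beta function is used. The argument also identifies the extremal bodies and, under exact uniform sampling, gives the geometric convergence of the method.

**Key words.** convex optimization, randomized algorithms, empirical minimum, homothety

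**AMS subject classifications.** 90C25, 52A40, 60D05

## 1. Introduction.

Many randomized optimization methods repeat one elementary operation: sample the feasible set and keep the best point. This note concerns the accuracy of that operation for the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1.1}$$

in which $\mathcal X\subset\mathbb R^n$ is a *convex body*, that is, a compact convex set with interior points.

The center-of-gravity method of Levin [4] and Newman [6] solves such problems at a geometric rate, but needs a centroid at every iteration. The randomized cutting plane (RCP) method of Dabbene, Shcherbakov, and Polyak [3] cuts instead through the best of $N$ uniform points. Its expected rate comes from [3, Theorem 3.1], restated below as Theorem 2.1, which bounds the mean error of the best point from both sides.

The proof in [3] has several stages. The body is replaced by a solid of revolution, whose convexity is deduced from the Brunn–Minkowski inequality. A cone of the same volume and height is constructed, and the two solids are compared on either side of the level where their profiles cross. The resulting tail bound is integrated, and the integral is estimated by a theorem of Alzer [1]. The lower bound requires a second cone. Mareček and Akhriev [5, Appendix A] later corrected several steps while keeping the same geometric route. These are the two proofs of the full theorem known to us.

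The idea used here comes from older work. Contracting the feasible set toward a minimizer is the standard way to turn volume estimates into objective estimates for cutting plane methods; see, e.g., [2, section 2.1]. The closest precedent is the analysis of pure adaptive search by Patel, Smith, and Zabinsky [7]. For problem (1.1), their method is RCP with $N=1$, and their comparison of a convex program with a cone amounts to the right-hand inequality in (2.2) below. We claim no novelty for that inequality, or for the integration of tails, which is also done in [3]. Our contribution is the observation that the contraction argument gives the whole two-sided theorem. The resulting proof differs from that of [3] in three respects:

(i) One set inclusion replaces the symmetrization, the Brunn–Minkowski inequality, the auxiliary cone, and the crossing argument.

(ii) The same inclusion, taken at a maximizer, gives the lower bound.

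(iii) The Beta function appears as the mean of an $n$th root, so that Jensen's inequality replaces Alzer's theorem.

Section 2 contains the theorem and its complete proof, followed by the equality cases and the bounds on other moments. Section 3 deduces the convergence rate of RCP.

## 2. The empirical minimum over a convex body.

Let $n,N\ge1$, and let $x^{(1)},\dots,x^{(N)}$ be independent and uniformly distributed in a convex body $\mathcal X\subset\mathbb R^n$. For $c\in\mathbb R^n$, the true minimum, the range of the objective, and the *empirical minimum* are

$$f^*\doteq\min_{\mathcal X}c^\top x,\qquad h\doteq\max_{\mathcal X}c^\top x-f^*,\qquad f_{[1]}\doteq\min_{1\le i\le N}c^\top x^{(i)}.$$

We write $B(r,s)\doteq\int_0^1(1-u)^{r-1}u^{s-1}\,\mathrm du$ for the Beta function.

THEOREM 2.1 (Dabbene, Shcherbakov, and Polyak). *For every convex body $\mathcal X\subset\mathbb R^n$ and every $c\in\mathbb R^n$, the empirical minimum over $N$ independent uniform points satisfies*

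$$\frac{h}{nN+1}\;\le\;\mathbb E\left[f_{[1]}-f^*\right]\;\le\;\frac hn\,B\!\left(N+1,\frac1n\right)\;\le\;h\left(\frac1{N+1}\right)^{1/n}. \tag{2.1}$$

*Proof.* If $c=0$, all terms vanish. Otherwise $h>0$, and the affine function $g(x)\doteq(c^\top x-f^*)/h$ maps $\mathcal X$ onto $[0,1]$. Pick $a,b\in\mathcal X$ with $g(a)=0$ and $g(b)=1$. For $0<t<1$, the sets

$$(1-t)a+t\mathcal X\qquad\text{and}\qquad tb+(1-t)\mathcal X$$

lie in $\mathcal X$ by convexity, and they occupy the fractions $t^n$ and $(1-t)^n$ of its volume. We have $g\le t$ on the first and $g\ge t$ on the second. Since the hyperplane $\{g=t\}$ has zero volume,

$$(1-t)^n\;\le\;\mathbb P\{g(x^{(i)})>t\}\;\le\;1-t^n. \tag{2.2}$$

By independence, the variable $G\doteq\min_i g(x^{(i)})=(f_{[1]}-f^*)/h$ therefore satisfies

$$(1-t)^{nN}\;\le\;\mathbb P\{G>t\}\;\le\;(1-t^n)^N. \tag{2.3}$$

Integrating over $0<t<1$, and substituting $u=t^n$ on the right, gives

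$$\frac1{nN+1}\;\le\;\mathbb E[G]\;\le\;\int_0^1(1-t^n)^N\,\mathrm dt=\frac1n\,B\!\left(N+1,\frac1n\right).$$

Finally, let $U$ be the least of $N$ independent uniform numbers in $[0,1]$, so that $\mathbb P\{U>u\}=(1-u)^N$ and $\mathbb E[U]=1/(N+1)$. By Jensen's inequality,

$$\int_0^1(1-t^n)^N\,\mathrm dt=\mathbb E\left[U^{1/n}\right]\le\big(\mathbb E[U]\big)^{1/n}=\left(\frac1{N+1}\right)^{1/n}.\qquad\square$$

*Remark* 1 (the lower tail bound). In the present normalization, inequality (3.6) of [3] is printed with $t^n$ in place of the term $(1-t)^n$ in (2.2), and in that form it fails for $t$ near $1$. The $N$th powers of the two expressions have the same integral, so the constant stated in [3] is unaffected.

*Remark* 2 (the case of one point). The mean of a uniform point is the center of gravity $\mathsf{cg}(\mathcal X)$. For $N=1$, the first two inequalities in (2.1) thus read

$$\frac h{n+1}\le c^\top\mathsf{cg}(\mathcal X)-f^*\le\frac{nh}{n+1}.$$

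As noted in [3], this is Radon's classical estimate [8].

The rest of the note draws consequences from the proof. It is shown in [3] that cones attain the first two bounds in (2.1). The contraction argument recovers this fact and shows that no other bodies do. By a *cone* we mean a convex body that is the convex hull of a point, its apex, and a compact convex set in a hyperplane, its base.

COROLLARY 2.2 (extremal bodies). *Let $c\ne0$. The second inequality in (2.1) is an equality if and only if $\mathcal X$ is a cone whose base is orthogonal to $c$ and whose apex minimizes $c^\top x$. The same holds for the first inequality, with "maximizes" in place of "minimizes."*

*Proof.* The terms in (2.3) are continuous in $t$. Hence the second inequality in (2.1) is an equality exactly when $\mathbb P\{g(x^{(1)})\le t\}=t^n$ for all $0<t<1$. Nested convex bodies of equal volume coincide, so this condition means that

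$$\{x\in\mathcal X:g(x)\le t\}=(1-t)a+t\mathcal X,\qquad 0<t<1. \tag{2.4}$$

A cone with apex $a$ and base in $\{g=1\}$ satisfies (2.4). Conversely, under (2.4), each $x\in\mathcal X$ with $g(x)=t\in(0,1)$ equals $(1-t)a+ty$ for some $y\in\mathcal X$, and necessarily $g(y)=1$. Such points $x$ are dense in $\mathcal X$. Thus $\mathcal X$ coincides with the convex hull of $a$ and $\mathcal X\cap\{g=1\}$, which is closed. For the first inequality, repeat the argument with $1-g$, $1-t$, and $b$ in place of $g$, $t$, and $a$. $\square$

COROLLARY 2.3 (moments). *In the setting of Theorem 2.1, for every $p>0$,*

$$\mathbb E\left[(f_{[1]}-f^*)^p\right]\le\frac{p\,h^p}{n}\,B\!\left(N+1,\frac pn\right). \tag{2.5}$$

*If $p\le n$, the right-hand side is at most $h^p(N+1)^{-p/n}$.*

*Proof.* We may assume $c\neq0$. By (2.3), $\mathbb P\{G>t\}\le\mathbb P\{U^{1/n}>t\}$. Multiplying by $pt^{p-1}$ and integrating gives

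$$\mathbb E[G^p]\le\mathbb E\left[U^{p/n}\right]=\frac pn\int_0^1(1-u)^Nu^{p/n-1}\,\mathrm du,$$

which is (2.5). For $p\le n$, Jensen's inequality yields $\mathbb E[U^{p/n}]\le(N+1)^{-p/n}$. $\square$

*Remark* 3 (the second moment). For $p=2$ and $n\ge2$, this is [3, Corollary 3.2]. The condition $n\ge2$, not stated there, is necessary for the bound $h^2(N+1)^{-2/n}$. Indeed, for $n=1$ and $c\ne0$, the variable $G$ is distributed as $U$, and

$$\mathbb E[U^2]=\frac2{(N+1)(N+2)}>\frac1{(N+1)^2}.$$

Theorem 2.1 is the case $p=1$ and needs no such restriction.

## 3. Convergence rate of the RCP algorithm.

We now apply these bounds to the method of [3], with a fixed sample size $N$ and with $c\ne0$. Sampling is assumed to be exact: given the past, the points drawn at each step are independent and uniform in the current set. Random walk implementations are not considered here, nor is the separate comparison with center-of-gravity cuts in [3, section 5.2].

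ALGORITHM 1 (RCP [3]). Set $\mathcal X_0\doteq\mathcal X$. For $k=0,1,2,\dots$:

1. Draw $N$ independent uniform points in $\mathcal X_k$.
2. Let $z_k$ be one with the least objective value, and put $f_k\doteq c^\top z_k$.
3. Set $\mathcal X_{k+1}\doteq\{x\in\mathcal X_k:c^\top x\le f_k\}$.

COROLLARY 3.1 (geometric convergence). *Under exact sampling, for all $k\ge0$ and $0<p\le n$,*

$$\mathbb E\left[(f_k-f^*)^p\right]\le\left(\frac1{N+1}\right)^{kp/n}\mathbb E\left[(f_0-f^*)^p\right]\le h^p\left(\frac1{N+1}\right)^{(k+1)p/n}. \tag{3.1}$$

*Proof.* Suppose that $\mathcal X_k$ is a convex body on which the objective has minimum $f^*$, as is true for $k=0$. Almost surely $f_k>f^*$. Then $\mathcal X_{k+1}$ contains a small contraction of $\mathcal X_k$ toward a minimizer, so it is again a convex body with minimum $f^*$. The maximum over $\mathcal X_{k+1}$ is $f_k$, attained at $z_k$. Corollary 2.3, applied conditionally on the past, gives

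$$\mathbb E\left[(f_{k+1}-f^*)^p\mid f_0,\dots,f_k\right]\le(N+1)^{-p/n}(f_k-f^*)^p.$$

Taking expectations and iterating proves the first inequality. The second is Corollary 2.3 for $\mathcal X_0$. $\square$

The choice $p=1$ gives the rate in mean of [3, Corollary 5.1] in every dimension, and $p=2$ gives its mean-square rate for $n\ge2$. For $n=1$, Remark 3 shows that the exact mean-square factor per step is $2/((N+1)(N+2))$.

## REFERENCES

[1] H. Alzer, *Some Beta function inequalities*, Proc. Roy. Soc. Edinburgh Sect. A, 133 (2003), pp. 731–745.

[2] S. Bubeck, *Convex optimization: Algorithms and complexity*, Found. Trends Mach. Learn., 8 (2015), pp. 231–357.

[3] F. Dabbene, P. S. Shcherbakov, and B. T. Polyak, *A randomized cutting plane method with probabilistic geometric convergence*, SIAM J. Optim., 20 (2010), pp. 3185–3207.

[4] A. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965), pp. 286–290.

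[5] J. Mareček and A. Akhriev, *A cutting-plane method for semidefinite programming with potential applications on noisy quantum devices*, preprint, arXiv:2110.03400, 2021.

[6] D. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 12 (1965), pp. 395–398.

[7] N. R. Patel, R. L. Smith, and Z. B. Zabinsky, *Pure adaptive search in Monte Carlo optimization*, Math. Program., 43 (1989), pp. 317–328.

[8] J. Radon, *Über eine Erweiterung des Begriffs der konvexen Funktionen, mit einer Anwendung auf die Theorie der konvexen Körper*, S.-B. Akad. Wiss. Wien, 125 (1916), pp. 241–258.
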